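# Warped-Linear Classifiers With and Without Warping Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article strengthens Jain's theorem that warped-linear functions on time series correspond to max-linear functions. That theorem relies on specially designed warping constraints, whereas the models are trained without any. Our main result removes the constraints: on compact sets of time series without zero entries, unconstrained elastic-product classifiers realize exactly the same decision rules as max-linear classifiers. Elasticity $5c+2d$ suffices for $c$ components per class and lengths up to $d$. For fixed length, an approximate version holds on every compact set. Counterexamples show that exactness fails for a single discriminant, for inputs with zeros, and for warped products. With constraints, we turn the inclusion in Jain's theorem into an equality, extend it to varying lengths, and determine the optimal elasticity of both models.

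## 1 Introduction

A linear classifier scores an input by an inner product. Warped-linear classifiers [8] adapt this idea to time series by maximizing the score over warping paths. Their weights form either a sequence (warped products) or a matrix (elastic products). The main theorem of [8] states that
$$\mathcal W_d\subseteq\mathcal E_d=\mathcal L_d,$$
where the three sets consist of the warped-product, elastic-product, and max-linear functions on augmented time series of length $d$.

To represent a max-linear function, the proof assigns one warping path to each linear component and forbids all other paths. The experiments in [8], however, admit every path. An admissible path can then start along one component and finish along another. The theorem therefore does not tell us which classifiers the trained models can express. It also leaves open whether the inclusion is strict, how much elasticity is needed, and what happens for varying lengths.

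We address these questions with four contributions.

*Equivalence with optimal elasticity.* Theorem 3.2 proves $\mathcal W_d=\mathcal E_d=\mathcal L_d$ for all $d\ge2$. For $c$ components, the optimal elasticities are exactly $cd$ and $c$. The theorem also covers several lengths at once.

*Equivalence without constraints.* Theorem 3.4 represents finitely many max-linear functions by unconstrained elastic-product functions, up to a common offset that cancels in every decision. The representation is exact on compact sets of time series without zero entries.

*Universal approximation.* Theorem 3.6 shows that differences of two unconstrained elastic-product functions approximate every continuous function on every compact set of inputs of fixed length. On finite sets they interpolate.

*Limits.* Theorem 3.7 shows that neither the offset nor the exclusion of zeros can be dropped, and that unconstrained warped products are strictly weaker than unconstrained elastic products. Proposition 3.8 shows how padding the input avoids two of these obstructions.

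Section 2 recalls the models, Section 3 states the results, and Section 4 concludes. The appendix contains the proofs, which use no external results beyond elementary analysis and linear algebra.

### Related Work

**Warped-Linear Functions.** Elastic products originate in [7]. The closest result to ours is the main theorem of [8], and we know of no later improvement. Its construction for elastic products has elasticity $2(c-1)+d$. Our construction of elasticity $c$ is a compressed version of it. For warped products, [8] obtains equality only after padding the input with two zeros. The use of one discriminant per class is also recommended there. Warping layers in neural networks are studied in [4, 6, 13].

**Max-Linear Functions.** Polyhedral separability is treated in [2, 10]. Every continuous piecewise linear function is a difference of two max-linear functions [9], which makes two maxout units a universal approximator [5]. These results allow the components to be chosen independently. They do not apply to unconstrained warping, where the components share weights.

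**Alignment Scores.** Optimal alignment scores are viewed as support functions of polytopes in [11]. Two of our tools are familiar from work on alignments. One is the exchange of pieces between crossing paths [12]. The other is the use of large weights to steer an optimal path [1, 3].

## 2 Warped-Linear Functions

This section recalls the definitions of [8]. We write $[n]=\{1,\dots,n\}$.

### 2.1 Warped and Elastic Products

A *warping path* in $[l]\times[e]$ leads from $(1,1)$ to $(l,e)$ with steps $(1,0)$, $(0,1)$, and $(1,1)$. Let $\mathcal P_{l,e}$ be the set of these paths. Inputs carry a leading one for the bias, so the *augmented input space* of length $l$ is $\mathcal X_l=\{1\}\times\mathbb R^{l-1}$.

Let $x\in\mathcal X_l$ with $l\le d$, and let $p\in\mathcal P_{l,e}$. A sequence $w\in\mathbb R^e$ and a matrix $W\in\mathbb R^{d\times e}$ define the *scores*
$$w*_px=\sum_{(i,j)\in p}w_jx_i,\qquad W\otimes_px=\sum_{(i,j)\in p}w_{ij}x_i .$$
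Maximizing over all $p\in\mathcal P_{l,e}$ gives the *unconstrained warped-product function* $w*x$ and the *unconstrained elastic-product function* $W\otimes x$. The number $e$ is the *elasticity*. A warped product is an elastic product whose rows are all equal.

### 2.2 Warping Constraints

A *constraint* $\mathcal Q$ specifies a nonempty subset of $\mathcal P_{l,e}$ for each input length $l$. Maximizing over this subset gives the warped-product and elastic-product functions *in* $\mathcal Q$. The sets $\mathcal W_d$ and $\mathcal E_d$ collect these functions on $\mathcal X_d$, over all elasticities and constraints. We reserve the symbols $w*x$ and $W\otimes x$ for the unconstrained case.

## 3 Max-Linear Models With and Without Constraints

This section compares both models with max-linear functions in the following setting.

**Assumption 3.1.** *The input space is $\mathcal X=\bigcup_{l\in\Lambda}\mathcal X_l$, where $\Lambda\subseteq\{2,\dots,d\}$ and $d\in\Lambda$.*

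A *type* is a sequence $l_1\ge\dots\ge l_c$ whose set of values is $\Lambda$. A *max-linear function* of this type has $c$ *components* $a_k\in\mathbb R^{l_k}$ and is defined by
$$f(x)=\max\{a_k^{\mathsf T}x : l_k=l\}\qquad(x\in\mathcal X_l).$$
The setting of [8] is $\Lambda=\{d\}$, where these functions form the set $\mathcal L_d$. Since every score is linear in $x$, every warped-linear function is max-linear.

### 3.1 Constrained Functions

With constraints, the two models have the same expressive power.

**Theorem 3.2.** *Fix a type $(l_1,\dots,l_c)$ and let $m=l_1+\dots+l_c$.*

1. *There is a constraint in which the warped-product functions of elasticity $m$ are exactly the max-linear functions of this type.*
2. *There is a constraint in which the elastic-product functions of elasticity $c$ are exactly the max-linear functions of this type.*
3. *For each model, some function of this type has no representation of smaller elasticity, under any constraint.*

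*In particular, $\mathcal W_d=\mathcal E_d=\mathcal L_d$ for every $d\ge2$.*

The counterexample for $d=1$ mentioned in [8] concerns a scalar input without the leading one, so there is no conflict.

**Example 3.3.** Let $w=(0,2,-2,1)$. The path $((1,1),(2,2),(2,3),(2,4))$ has score $x_2$. The path $((1,1),(1,2),(1,3),(2,3),(2,4))$ has score $-x_2$. Together they represent $|x_2|$. The second path uses $w_3$ twice, and such an overlap is what makes padding unnecessary.

### 3.2 Unconstrained Functions

We come to the main result. For $\rho\ge1$, let
$$\mathcal X(\rho)=\{x\in\mathcal X : 1/\rho\le|x_i|\le\rho\text{ for all }i\}.$$
The entries may have arbitrary signs. Every compact set of inputs without zero entries is contained in some $\mathcal X(\rho)$.

**Theorem 3.4.** *Let $\rho\ge1$, and let $f_1,\dots,f_K$ be max-linear functions on $\mathcal X$ with at most $c$ components each. There are matrices $W_1,\dots,W_K\in\mathbb R^{d\times(5c+2d)}$ and positive constants $H_1,\dots,H_{d-1},G$ such that*
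$$W_j\otimes x=f_j(x)+h(x)\qquad(j\in[K],\ x\in\mathcal X(\rho)),$$
*where $h(x)=\sum_{i<l}H_i|x_i|+G|x_l|$ for $x$ of length $l$.*

*Conversely, for $\rho>1$ and every type with $c$ components, there is a function $f$ of this type such that $f(x)=W\otimes x-W'\otimes x$ on $\mathcal X(\rho)$ requires at least $c$ columns in $W$ and $W'$ together.*

The offset $h$ does not depend on $j$, so it cancels whenever discriminants are compared. This gives the following corollary.

**Corollary 3.5.** *On $\mathcal X(\rho)$, unconstrained elastic-product discriminants and max-linear discriminants realize the same decision rules $x\mapsto\operatorname{argmax}_j f_j(x)$, the same softmax probabilities, and the same differences $f_1-f_2$.*

For fixed length, we can admit zero entries at the price of an arbitrarily small error.

**Theorem 3.6.** *Let $C\subseteq\mathcal X_d$ be nonempty and compact, let $F_1,\dots,F_K:C\to\mathbb R$ be continuous, and let $\varepsilon>0$. There are matrices $W_0,\dots,W_K$, differing only in their first row, such that*
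$$|W_j\otimes x-W_0\otimes x-F_j(x)|\le\varepsilon\qquad(j\in[K],\ x\in C).$$
*If $C$ is finite, this holds with $\varepsilon=0$ and elasticity $(2d-1)|C|$.*

In particular, unconstrained elastic-product classifiers separate any $K$ pairwise disjoint compact subsets of $\mathcal X_d$. To see this, let $C$ be their union and let $F_j$ be their indicator functions.

### 3.3 Limits of the Equivalence

This section explains the form of Theorem 3.4. Put
$$\mathcal B=\{x\in\mathcal X_d:\|x\|_\infty\le2\},\qquad D_1(x)=1-2x_3+x_5,\qquad D_2(x)=x_3-2x_5+x_7 .$$

**Theorem 3.7.**

1. *Let $d\ge4$. There are sets $\mathcal U,\mathcal V\subseteq\mathcal X_d\cap\mathcal X(4)$ with six points in total such that some max-linear function is negative on $\mathcal U$ and positive on $\mathcal V$, but no matrix satisfies $W\otimes x\le0$ on $\mathcal U$ and $W\otimes x>0$ on $\mathcal V$.*
2. *Let $d\ge5$. On $\mathcal B$, the function $|D_1|$ is not a linear combination of unconstrained elastic-product functions.*
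3. *Let $d\ge7$. The polyhedron $\{x\in\mathcal B:D_1(x)\le0,\ D_2(x)\le0\}$ is not of the form $\{x\in\mathcal B:W\otimes x\le W'\otimes x\}$.*
4. *Let $d\ge2$. There are seven labeled points in $\mathcal X_d$ that no rule "positive if and only if $w*x>w'*x$" classifies correctly.*

All four statements hold for arbitrary elasticity. By part 1, a single unconstrained discriminant is strictly weaker than a polyhedral classifier, so the offset cannot be omitted. By parts 2 and 3, exactness does not extend to inputs with zeros, either for functions or for decision rules.

Part 4 and Theorem 3.6 separate the two unconstrained models. Warped products were considered less flexible in [7], a view that was partly revised in [8]. The answer depends on whether constraints are allowed.

### 3.4 Padded Inputs

The obstructions in parts 1 and 4 can be avoided by changing the input. Padding was already used in [8], with zeros and together with constraints. Nonzero padding can replace the constraints.

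**Proposition 3.8.** *Let $f_1,\dots,f_K\in\mathcal L_d$ have $c$ components each.*

1. *For bounded $C\subseteq\mathcal X_d$, there are $W_j\in\mathbb R^{(d+1)\times c}$ with $W_j\otimes(x,1)=f_j(x)$ on $C$.*
2. *For $0<\kappa<1$ and compact $C\subseteq\{1\}\times(\kappa,1)^{d-1}$, there are sequences $w^{(j)}\in\mathbb R^{cd+2}$ and an affine function $h$ with $w^{(j)}*(\kappa,x,\kappa)=f_j(x)+h(x)$ on $C$.*

Any bounded set of time series can be brought into the range of part 2 by shifting and scaling before augmentation.

## 4 Conclusion

With constraints, warped products, elastic products, and max-linear functions coincide, and the elasticity needed for the conversion is now known exactly. Without constraints, elastic-product classifiers with one discriminant per class retain the full power of max-linear classifiers on compact sets without zero entries.

These results concern representation and give no guarantee for training. The weights in our proof of Theorem 3.4 grow exponentially with $d$, and we do not know whether this is necessary. We have also not determined the smallest lengths at which parts 1–3 of Theorem 3.7 have analogues.

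## A Proofs

### A.1 Equivalent Representations

This section describes paths by their end points in each row and weights by their partial sums.

In row $i$, a path $p\in\mathcal P_{l,e}$ visits the columns $s_i+1,\dots,t_i$. This identifies $\mathcal P_{l,e}$ with the integer sequences satisfying
$$s_1=0,\qquad t_l=e,\qquad s_i<t_i,\qquad t_i-1\le s_{i+1}\le t_i. \tag{1}$$
Both sequences are nondecreasing. We specify a matrix by arbitrary functions $S_i:\{0,\dots,e\}\to\mathbb R$ through $w_{ij}=S_i(j)-S_i(j-1)$. Then
$$W\otimes_px=\psi_p^{\mathsf T}x,\qquad\text{where }(\psi_p)_i=S_i(t_i)-S_i(s_i). \tag{2}$$
For a warped product, all $S_i$ equal one function $S$.

**Lemma A.1.** *Let $p=(s,t)$ and $q=(s',t')$ be paths in $\mathcal P_{l,e}$.*

1. *If $s_i<t_i'$, there is a path that agrees with $p$ in rows below $i$ in index and with $q$ in rows above $i$ in index. We call it the splice from $p$ to $q$ in row $i$. In each row, the splice exists in at least one of the two directions.*
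2. *The entrywise minimum $p\wedge q$ and maximum $p\vee q$ are paths, and $\psi_{p\wedge q}+\psi_{p\vee q}=\psi_p+\psi_q$.*

*Proof.* For the splice, use the pair $(s_i,t_i')$ in row $i$. If neither direction were possible, we would have $t_i'\le s_i<t_i\le s_i'<t_i'$.

The conditions (1) are preserved by entrywise minima and maxima. The identity follows from (2), because $\{\min(a,b),\max(a,b)\}=\{a,b\}$. ∎

### A.2 Proof of Theorem 3.2

In parts 1 and 2, we construct paths $p_k\in\mathcal P_{l_k,e}$, $k\in[c]$, that depend only on the type. Every function in the resulting constraint is max-linear of this type. It remains to solve $\psi_{p_k}=a_k$ for arbitrary $a_1,\dots,a_c$.

**Part 1.** Let $e=m$ and $T=\sum_i a_{1i}$. Set $S(0)=0$ and $S(m)=T$.

Define $p_1$ by $t_i=s_{i+1}=i$ for $i<l_1$, and set $S(i)=a_{11}+\dots+a_{1i}$ for these $i$. Then $\psi_{p_1}=a_1$.

For $k\ge2$, let $o=l_1+\dots+l_{k-1}$. Define $p_k$ by
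$$t_i=o+i\ \ (1\le i<l_k),\qquad s_2=o,\qquad s_{i+1}=t_i\ \ (2\le i<l_k).$$
The positions $t_1,s_2,\dots,s_{l_k}$ are exactly the $l_k$ distinct numbers $o,\dots,o+l_k-1$. They lie strictly between $0$ and $m$ and are not assigned to any other component. We may therefore set
$$S(t_1)=a_{k1},\qquad S(s_i)=T-(a_{ki}+\dots+a_{kl_k})\quad(2\le i\le l_k).$$
By (2), $\psi_{p_k}=a_k$.

**Part 2.** Let $e=c$. The path $p_k$ follows row 1 to column $k$, then column $k$ to row $l_k$, then row $l_k$ to column $c$.

In row 1, take $S_1(0)=0$ and $S_1(k)=a_{k1}$. In a row $i\ge2$, we need $w_{ik}=a_{ki}$ if $l_k>i$, and $\sum_{j\ge k}w_{ij}=a_{ki}$ if $l_k=i$. Set $w_{ik}=0$ if $l_k<i$, and solve these equations in the order $k=c,\dots,1$.

**Part 3.** Fix $\rho>1$. Let $\mathcal O\subseteq\mathbb R^m$ consist of the lists $(a_1,\dots,a_c)$ in which each $a_k$ is the unique maximal component at some point in the interior of $\mathcal X(\rho)\cap\mathcal X_{l_k}$, relative to $\mathcal X_{l_k}$. The set $\mathcal O$ is open. It contains the list $a_k=(-z_k^2,2z_k,0,\dots,0)$ for distinct $z_k\in(1/\rho,\rho)$, so it is nonempty.

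Suppose a list in $\mathcal O$ defines a warped-linear function. On a nonempty open subset of $\mathcal X_{l_k}$, the value $a_k^{\mathsf T}x$ then agrees at each point with one of finitely many scores. Finitely many proper affine subspaces cannot cover an open set. Hence $a_k=\psi_{p_k}$ for some path $p_k$.

Fix the elasticity $e$ and the paths $p_1,\dots,p_c$. For warped products, the list $(\psi_{p_k})_k$ is a linear function of $w\in\mathbb R^e$. If $e<m$, it lies in a proper subspace of $\mathbb R^m$. For elastic products, the $c$ numbers $(\psi_{p_k})_1$ are linear functions of the first row of $W$. If $e<c$, the list again lies in a proper subspace. In both cases only finitely many subspaces arise, and they do not cover $\mathcal O$. ∎

### A.3 Proof of Theorem 3.4

We give each component a lane through the matrix. Large weights force an optimal path to leave each row at a marked position. Smaller weights penalize a change of lane. They contribute the same amount to every lane, whatever the signs of the input.

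**Constants.** Let $A\ge1$ bound the absolute values of all coefficients of $f_1,\dots,f_K$. Put
$$\delta=2dA\rho^2,\qquad G=(c+1)\delta,\qquad B=A+G,\qquad H_d=0,$$
and define successively
$$H_i=\rho^2\Big(3dB+2\sum_{j>i}H_j\Big)\qquad(i=d-1,\dots,1). \tag{3}$$
These constants are common to all $K$ functions. It therefore suffices to treat one function $f$, with at most $c$ components $a_k$ of lengths $l_1\ge l_2\ge\cdots$.

**Construction.** Let $e=5c+2d$ and $\pi(i,k,r)=5(k-1)+2(i-2)+r$. Lane $k$ has two kinds of marked positions.

- In rows $2\le i\le l_k$, it has *entrances* $\pi(i,k,r)$ for $r\in\{0,1,2\}$. There we set
$$S_i=-a_{ki}+(-1)^r\gamma_{ki},$$
where $\gamma_{ki}=k\delta$ for $i<l_k$ and $\gamma_{ki}=G$ for $i=l_k$.
- In rows $1\le i<l_k$, it has *exits* $\pi(i,k,r)$ for $r\in\{3,4\}$. There we set
$$S_1=(-1)^r(H_1+a_{k1}),\qquad S_i=(-1)^r(H_i-k\delta)\quad(i\ge2).$$

Within each row, these positions are distinct and lie in $\{0,\dots,e-1\}$. Set all other values to zero. In particular, $S_1(0)=0$ and $S_i(e)=0$.

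We have $|S_i|\le B$ away from the exits and $|S_i|\le H_i+B$ everywhere. Since $H_i>B$ for $i<d$, the two exits of a lane in a row have values of opposite sign. Moreover, $\pi(i,k,r)=\pi(i+1,k,r-2)$. This gives:

(∗) If $t_i$ is an exit of lane $k$, the two possible values of $s_{i+1}$ are entrances of lane $k$, one with even $r$ and one with odd $r$.

Now fix $x\in\mathcal X(\rho)$ of length $l$.

**Lower bound.** Let $l_k=l$. In each row $i<l$, choose the exit of lane $k$ with $x_iS_i(t_i)>0$. In each row $i\ge2$, use (∗) to choose an entrance with $(-1)^rx_i<0$. These choices satisfy (1).

Row 1 contributes $H_1+a_{k1}$. A row $1<i<l$ contributes
$$(H_i-k\delta)|x_i|+a_{ki}x_i+k\delta|x_i|=H_i|x_i|+a_{ki}x_i .$$
Row $l$ contributes $a_{kl}x_l+G|x_l|$. The total is $a_k^{\mathsf T}x+h(x)$. Thus
$$W\otimes x\ge f(x)+h(x)\ge h(x)-dA\rho. \tag{4}$$

**Upper bound.** Call a path *regular in row* $i<l$ if $t_i$ is an exit and $x_iS_i(t_i)>0$. We distinguish two cases.

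*Case 1: there is a first row $i<l$ in which the path is not regular.* By (∗), none of $s_1,\dots,s_i$ is an exit of its row. A row $j<i$ therefore contributes at most $H_j|x_j|+2B\rho$. Row $i$ contributes at most $2B\rho$. A row $j>i$ contributes at most $2(H_j+B)\rho$.

Since $h(x)\ge\sum_{j<i}H_j|x_j|+H_i/\rho$, the score is at most
$$h(x)-\frac{H_i}{\rho}+2dB\rho+2\rho\sum_{j>i}H_j=h(x)-dB\rho,$$
where the equality is (3). By (4), this is at most $f(x)+h(x)$.

*Case 2: the path is regular in all rows $i<l$.* Let $k_i$ be the lane of $t_i$, and put $k=k_{l-1}$. From (∗) and $s_i<t_i$ we obtain $k_1\le\dots\le k_{l-1}$. Lane $k$ has an exit in row $l-1$, so $l_k\ge l$. As the lengths are sorted, $l_{k_i}\ge l$ for all $i$.

Adding the rows bounds the score by
$$h(x)+\Big(a_{k_1,1}+\sum_{i=2}^{l}a_{k_{i-1},i}\,x_i\Big)-\delta\sum_{i=2}^{l-1}(k_i-k_{i-1})|x_i|-(G-\gamma_{kl})|x_l| .$$
Both subtracted terms are nonnegative. If all $k_i$ equal $k$ and $l_k=l$, the bound is $h(x)+a_k^{\mathsf T}x\le h(x)+f(x)$.

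Otherwise, either some $k_i-k_{i-1}\ge1$, or $G-\gamma_{kl}=G-k\delta\ge\delta$. The score is then at most
$$h(x)+dA\rho-\delta/\rho=h(x)-dA\rho\le f(x)+h(x).$$

Both cases together with (4) give $W\otimes x=f(x)+h(x)$.

**The converse.** We repeat the argument for Theorem 3.2(3), with the same set $\mathcal O$. A representation as a difference gives $a_k=\psi_{p_k}(W)-\psi_{q_k}(W')$ for suitable paths. For fixed paths, the $c$ numbers $a_{k1}$ are linear functions of the first rows of $W$ and $W'$. With fewer than $c$ columns in total, the list lies in one of finitely many proper subspaces. These do not cover $\mathcal O$. ∎

### A.4 Proof of Theorem 3.6

We call a sequence of functions
$$g_k(x)=b_k+\sum_{i=2}^d\max\{u_{ki}x_i,\,-v_{ki}x_i\}\qquad(k\in[N])$$
*nested* if $u_{1i}\ge v_{1i}\ge u_{2i}\ge v_{2i}\ge\dots\ge v_{Ni}\ge0$ for every $i$. This property is preserved by taking subsequences, by scaling with a common positive factor, and by changing the $b_k$.

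The first lemma represents the maximum of a nested sequence. The second finds a nested sequence whose maximizing index locates the input.

**Lemma A.2.** *For nested $g_1,\dots,g_N$, there is a matrix $W$ with $(2d-1)N$ columns such that $W\otimes x=\max_kg_k(x)$ on $\mathcal X_d$. Only its first row depends on the $b_k$.*

*Proof.* Let $P=2d-1$ and $e=PN$. Write each $j\in\{0,\dots,e-1\}$ as $j=(k-1)P+r$, with *block* $k$ and *place* $r\in\{0,\dots,2d-2\}$.

Set $S_1(0)=0$. Set $S_1(j)=b_k$ at place 1 of block $k$, and $S_1(j)=b_1$ at all other $j\in[e]$. For $i\ge2$, set $S_i(e)=0$. The remaining values, for $1<i<d$ and for row $d$, are
$$S_i(j)=\begin{cases}v_{ki}-u_{ki}& r<2i,\ r\text{ even},\\ -u_{ki}& r<2i,\ r\text{ odd},\\ 0& r\ge2i,\end{cases}\qquad S_d(j)=\begin{cases}v_{kd}& r\text{ even},\\ -u_{kd}& r\text{ odd}.\end{cases}$$

To attain $g_k(x)$, stay in block $k$. Put $t_1$ at place 1. For $1<i<d$, put $t_i$ at place $2i$ if $x_i\ge0$ and at place $2i-1$ otherwise. For $i\ge2$, choose $s_i\in\{t_{i-1}-1,t_{i-1}\}$ at an odd place if $x_i\ge0$ and at an even place otherwise. Its place is at most $2i-2$, so (1) holds. The coefficient of $x_i$ is $u_{ki}$ if $x_i\ge0$ and $-v_{ki}$ otherwise. The score is $g_k(x)$.

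Conversely, take any path. If $t_1$ is at place 1 of a block, let $k$ be that block. Otherwise let $k=1$. Row 1 contributes $b_k$, and $s_i\ge(k-1)P$ for all $i\ge2$. The score is at most $g_k(x)$ once we show
$$-v_{ki}\le S_i(t_i)-S_i(s_i)\le u_{ki}\qquad(i\ge2).$$

For $i=d$, this follows from $S_d(e)=0$ and $S_d(s_d)\in[-u_{kd},v_{kd}]$.

Let $i<d$. From block $k$ onward, $S_i$ takes values in $[-u_{ki},0]$, which gives the upper inequality. If $s_i$ lies in block $k$ at a place less than $2i$, then $S_i(s_i)\le v_{ki}-u_{ki}$ and $S_i(t_i)\ge-u_{ki}$. Otherwise $S_i(s_i)\le0$, and $S_i(t_i)$ is either zero or a value from a later block, hence at least $-v_{ki}$. The lower inequality follows in both cases. ∎

**Lemma A.3.** *Let $C\subseteq\mathcal X_d$ be compact and let $\theta>0$. There are a nested sequence $(g_k)$ and $\eta>0$ such that every nonempty set*
$$C_k=\{x\in C: g_k(x)\ge\max\nolimits_{k'}g_{k'}(x)-\eta\}$$
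*has $\ell_1$-diameter at most $\theta$.*

*Proof.* Drop the leading one and regard $C$ as a subset of $[-R,R]^n$, where $n=d-1$. Write $|x|$ for the vector of absolute values and $\mathbf 1$ for the vector of ones. Put
$$J=2^n,\qquad \omega=\frac{\theta}{8n(4J+1)},\qquad\beta=4n\omega .$$

*Step 1: locating $|x|$.* Let $L=I+\mathbf 1\mathbf 1^{\mathsf T}$. Its entries are 1 or 2, and its inverse $I-\mathbf 1\mathbf 1^{\mathsf T}/(n+1)$ has $\ell_1$-operator norm at most 2. Choose a positive integer $M$ with $M\omega\ge(n+1)R$, and let $\lambda=2M$. For $z\in[M]^n$, define $y_z=\omega L^{-1}z$ and
$$q_z(y)=\sum_{j=1}^n\lambda^j\Big((Ly)_j^2-\big((Ly)_j-\omega z_j\big)^2\Big).$$
The function $q_z$ is affine in $y$. For $y\in[0,R]^n$ we claim that
$$q_z(y)\ge\max\nolimits_{z'}q_{z'}(y)-3\omega^2\quad\Longrightarrow\quad\|y-y_z\|_1\le\beta. \tag{5}$$
Indeed, each $(Ly)_j$ is within $\omega$ of a point of $\omega[M]$. Replacing only $z_j$ by the corresponding index gives $\lambda^j((Ly)_j-\omega z_j)^2\le\lambda^j\omega^2+3\omega^2$. Hence $|(Ly)_j-\omega z_j|\le2\omega$ for all $j$, and (5) follows by applying $L^{-1}$.

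The slopes of $q_z$ are $\alpha_{zi}=2\omega\sum_j\lambda^jz_jL_{ji}\ge2\omega$. Write $z\succ z'$ if $z_j>z_j'$ at the largest index $j$ where they differ. This is a total order. For $z\succ z'$ and every $i$,
$$\alpha_{zi}-\alpha_{z'i}\ge2\omega\Big(\lambda^j-(\lambda-1)\sum_{j'=1}^{j-1}\lambda^{j'}\Big)=2\omega\lambda\ge2\omega. \tag{6}$$

*Step 2: adding the signs.* Enumerate $\{0,1\}^n$ as $\sigma_1,\dots,\sigma_J$ and put
$$g_{z,r}(x)=q_z(|x|)+\tau\Big(r\,\mathbf 1^{\mathsf T}(|x|-y_z)+\tfrac12\sigma_r^{\mathsf T}x\Big)\qquad(r\in[J]).$$
Choose $\tau>0$ so small that $\tau(J+1)\le2\omega$ and that the second summand has absolute value at most $\omega^2$ on $C$, for all $z$ and $r$.

The function $g_{z,r}$ has the required form, with
$$u_i=\alpha_{zi}+\tau(r+\sigma_{ri}/2),\qquad v_i=\alpha_{zi}+\tau(r-\sigma_{ri}/2).$$
List the pairs $(z,r)$ by decreasing $z$, and for equal $z$ by decreasing $r$. For fixed $z$, the nesting inequalities follow from $\sigma_{ri}\in\{0,1\}$. Between different $z$, they follow from (6) and $\tau(J+1)\le2\omega$. So the sequence is nested.

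*Step 3: locating $x$.* Let $\eta=\min\{\omega^2,\tau\beta\}$ and $x\in C_{z,r}$. The hypothesis of (5) holds for $y=|x|$, so $\||x|-y_z\|_1\le\beta$.

Let $\sigma_{r'}$ indicate the positive entries of $x$, and let $Y$ be the set of indices where $\sigma_r$ and $\sigma_{r'}$ differ. From $g_{z,r}(x)\ge g_{z,r'}(x)-\tau\beta$ we get
$$\tfrac12\sum_{i\in Y}|x_i|=\tfrac12(\sigma_{r'}-\sigma_r)^{\mathsf T}x\le|r-r'|\beta+\beta\le J\beta .$$
The number $(2\sigma_{ri}-1)|x_i|$ equals $x_i$ for $i\notin Y$ and $-x_i$ for $i\in Y$. Hence $x$ is within $\ell_1$-distance $(4J+1)\beta=\theta/2$ of the point with entries $(2\sigma_{ri}-1)(y_z)_i$. That point depends only on $(z,r)$. ∎

*Proof of the theorem.* By uniform continuity, choose $\theta>0$ such that each $F_j$ varies by at most $\varepsilon$ on subsets of $C$ of diameter at most $\theta$. Apply Lemma A.3. Delete the indices with $C_k=\emptyset$, which leaves the maximum on $C$ unchanged, and pick $\xi_k\in C_k$ for the others.

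Choose $\mu>0$ with $\mu\eta\ge2\max_j\|F_j\|_\infty$. Lemma A.2 provides matrices, differing only in their first row, with
$$W_0\otimes x=\max_k\mu g_k(x),\qquad W_j\otimes x=\max_k\big(\mu g_k(x)+F_j(\xi_k)\big).$$
For $x\in C$, let $k$ attain the first maximum and $k'$ the second. Then $x\in C_k$. Also $\mu g_{k'}(x)\ge\mu g_k(x)-2\|F_j\|_\infty$, so $x\in C_{k'}$. Finally,
$$F_j(\xi_k)\le W_j\otimes x-W_0\otimes x\le F_j(\xi_{k'}),$$
and both bounds are within $\varepsilon$ of $F_j(x)$.

If $C$ is finite, take $\theta$ smaller than all distances between its points, and keep just one maximizing index for each point. Then $|C|$ indices remain, and $\xi_k=\xi_{k'}=x$ in the last display. ∎

### A.5 Proof of Theorem 3.7

**Part 1.** Write $x(y,\tau,z)=(1,\dots,1,y,\tau,z)\in\mathcal X_d$ and let
$$\mathcal U=\{x(4\sigma,\tau,-4\sigma):\sigma,\tau=\pm1\},\qquad\mathcal V=\{x(\sigma,\tfrac12,\sigma):\sigma=\pm1\}.$$
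The max-linear function $|y+z|-1$ equals $-1$ on $\mathcal U$ and $1$ on $\mathcal V$.

Suppose $W$ separates the sets as stated. The score of a path has the form $b+\alpha y+\beta\tau+\gamma z$. It is nonpositive on $\mathcal U$, so every path satisfies
$$b+|\beta|+4|\alpha-\gamma|\le0. \tag{7}$$
Let $p_\sigma$ be optimal at $x(\sigma,\frac12,\sigma)$. Its score there is positive. With (7), this gives
$$\sigma(\alpha+\gamma)>|b|-|\beta|/2\ge|b|/2+2|\alpha-\gamma| .$$
Hence both $\sigma\alpha$ and $\sigma\gamma$ exceed $|b|/4$.

By Lemma A.1, for some $\sigma$ there is a splice from $p_\sigma$ to $p_{-\sigma}$ in row $d-1$. It inherits $b$ and $\alpha$ from $p_\sigma$, and its last coefficient $\gamma'$ from $p_{-\sigma}$. Since $\alpha$ and $\gamma'$ have opposite signs, $4|\alpha-\gamma'|>|b|$. This contradicts (7).

**Parts 2 and 3.** Let $Y=\{1,3,5\}$ in part 2 and $Y=\{1,3,5,7\}$ in part 3. Consider the affine space
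$$E=\{x\in\mathcal X_d:x_i=0\text{ for }i\notin Y\}.$$
It contains the line $\ell$ given by $x_{2j+1}=1+j\nu$ for $2j+1\in Y$, with parameter $\nu\in\mathbb R$. Within $E$, this line is the zero set of $D_1$ in part 2, and the common zero set of $D_1$ and $D_2$ in part 3.

Take finitely many matrices. Choose $\xi\in\ell$ with $0<\nu<1/4$ such that any two of their scores that agree at $\xi$ agree on all of $\ell$. This excludes only finitely many $\nu$. We claim that each of the elastic-product functions is affine on a neighborhood of $\xi$ in $E$.

Suppose one of them is not. Then it has two paths $p',q'$ that are optimal at $\xi$ and whose scores differ on $E$. By Lemma A.1(2), $p=p'\wedge q'$ is optimal as well. Choose $q\in\{p',q'\}$ whose score on $E$ differs from that of $p$, and put $v=\psi_q-\psi_p$.

We have $v^{\mathsf T}\xi=0$, so $v^{\mathsf T}x$ vanishes on $\ell$. Therefore
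$$v^{\mathsf T}x=\lambda D_1(x)+\mu D_2(x)\quad\text{on }E,\qquad(\lambda,\mu)\ne(0,0),$$
where the second term is absent ($\mu=0$) in part 2.

Since $p\le q$ entrywise, the splice from $p$ to $q$ exists in every row. In a row $i$ with $\xi_i=0$, its score at $\xi$ is the score of $q$ minus $\sum_{j<i}v_j\xi_j$. Optimality of $q$ makes this sum nonnegative. Rows 2 and 4 give
$$\lambda\ge0,\qquad\lambda(1-2\xi_3)+\mu\xi_3\ge0 .$$
In part 3, row 6 together with $v^{\mathsf T}\xi=0$ also gives $-\mu\xi_7\ge0$. Thus $\mu\le0$ in both parts. As $\xi_3>1$, we conclude $\lambda=\mu=0$. This contradiction proves the claim.

A neighborhood of $\xi$ in $E$ lies in $\mathcal B$. Part 2 follows because $|D_1|$ is not affine on any such neighborhood. In part 3, the set $\{W\otimes x\le W'\otimes x\}$ is described near $\xi$ in $E$ by one affine inequality. The wedge $\{D_1\le0,\ D_2\le0\}$ is not.

**Part 4.** Consider the inputs $x(y)=(1,0,\dots,0,-y)$ for $y>0$. With $S(0)=0$, the score of a path is
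$$S(t_1)+yS(s_d)-yS(e),\qquad\text{where }t_1-1\le s_d\le e-1 .$$
If $e=1$, there is only one path. Let $e\ge2$, and let $j$ maximize $S$ on $[e-1]$. There is a path with $t_1=s_d=j$, and it dominates all paths with $t_1,s_d\in[e-1]$. The remaining paths have $(t_1,s_d)=(1,0)$ or $(e,e-1)$. Hence $w*x(y)$ is a maximum of at most three affine functions of $y$.

The difference $w*x(y)-w'*x(y)$ thus has at most four breakpoints and five affine pieces. The predicted label changes at most once on each closed piece. Seven points $y_1<\dots<y_7$ with alternating labels require six changes. ∎

### A.6 Proof of Proposition 3.8

Let $f$ be one of the functions, with components $a_1,\dots,a_c$.

**Part 1.** For $k\in[c]$ and $2\le i\le d$, set $w_{ik}=a_{ki}$. Define the outer rows by
$$S_1(0)=S_{d+1}(c)=0,\qquad S_1(k)=a_{k1}+Mk,\qquad S_{d+1}(k-1)=Mk .$$
For a path, put $k=t_1$ and $k'=s_{d+1}+1\ge k$. The outer rows contribute $a_{k1}-M(k'-k)$.

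If $k'=k$, the inner rows use only column $k$ and the score is $a_k^{\mathsf T}x$. Such a path exists for every $k$. If $k'>k$, the score on $C$ is at most $-M$ plus a constant independent of $M$. For large $M$, the maximum is $f(x)$.

**Part 2.** Let $e=cd+2$, $x'=(\kappa,x,\kappa)$, and $y=x-\kappa\mathbf 1$. By compactness, there is $\gamma\in(0,\kappa]$ with $\gamma\le y_i\le y_1-\gamma$ for all $i\ge2$ and $x\in C$. Since $y_1=1-\kappa$ is a nonzero constant, there are $\tilde a_k\in\mathbb R^d$ with $a_k^{\mathsf T}x=\tilde a_k^{\mathsf T}y$ on $\mathcal X_d$.

Fill positions $2,\dots,e-1$ of a sequence $v$ with $\tilde a_1,\dots,\tilde a_c$, and add a marker $G$ to the first entry of each block. Set $v_e=0$, and choose $v_1$ so that $\sum_jv_j=0$. Let $w=v-M\mathbf 1$.

If a path $p$ has $|p|$ points and uses $x_i$ exactly $n_i$ times, then
$$\mathbf 1*_px'=\kappa|p|+\sum_in_iy_i\ge\kappa e+\sum_iy_i .$$
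Equality holds exactly if $|p|=e$ and all $n_i=1$. Otherwise the excess is at least $\gamma$. For fixed $v$ and large $M$, only paths with equality can therefore be optimal on $C$.

These paths match $x_i$ with position $t+i$ for some $1\le t\le e-d-1$, and every such $t$ occurs. They satisfy $v*_px'=\sum_iv_{t+i}y_i$. Each window contains exactly one marker. If the window is block $k$, the sum is $Gy_1+a_k^{\mathsf T}x$. Otherwise it is at most $G(y_1-\gamma)$ plus a constant independent of $G$.

Choose first $G$ and then $M$ large enough for all $K$ functions. Then on $C$,
$$w*x'=f(x)+G(1-\kappa)-M\Big(\kappa e+\sum_i(x_i-\kappa)\Big).\qquad∎$$
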